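# On a $B^{-2/3}$ Lower Bound for Intervals Built from Heterogeneous Replicates, with Applications to Stratified Bootstrap and Monte Carlo Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $B$ independent draws of a smooth unimodal distribution, order statistics give a prediction interval whose expected length exceeds the shortest possible by $O(1/B)$. What if the draws are only independent given the data, and calibrated only on average, as in stratified resampling? Paul and Kuchibhotla (2026) retain coverage by giving up a factor $3/2$ in the level. They ask for sharper bounds and for intervals beyond order statistics. We determine the best performance of any set computed from the replicates. Coverage is required in all such models, expected size is measured at a smooth IID benchmark, and $B\to\infty$ at a fixed level. The smallest excess size is asymptotically $cB^{-2/3}$, with $c$ explicit. It is attained by drawing the ranks uniformly from windows of order $B^{2/3}$, a rule for which we prove a finite-sample coverage bound. For non-randomized intervals the optimal order is $B^{-1/2}$, again with an exact constant. When the sum of squares measuring heterogeneity is at most $K$, the order $1/B$ is achievable if and only if $K=O(\sqrt B)$.

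## 1 Introduction and Motivation

Let $W_1,\ldots,W_B,W$ be independent and identically distributed (IID) with a continuous distribution function. Write $W_{(1)}\le\cdots\le W_{(B)}$ for the first $B$ of them in increasing order. The rank of $W$ is uniform, so
$$
\mathbb P\big(W\in[W_{(a)},W_{(B-b)}]\big)=1-\frac{a+b+1}{B+1}.\tag{1}
$$
This identity underlies the observation of Hall (1986) that a bootstrap interval can be valid with a fixed number of resamples. Paul and Kuchibhotla (2026), henceforth PK, develop the observation into a general theory. In their setting the target is a function $\psi(Z)$ of the data $Z$. One of their regimes takes the replicates $W_1,\ldots,W_B$ to be independent given $Z$, with possibly different laws. Put
$$
F_i(Z)=\mathbb P(W_i\le\psi(Z)\mid Z),\qquad \overline F(Z)=\frac1B\sum_{i=1}^BF_i(Z).
$$
Using a comparison of Hoeffding (1956), Theorem 3 of PK shows that
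$$
\mathbb P\big(\psi(Z)\in[W_{(a)},W_{(B-b)}]\big)\ge1-\frac32\cdot\frac{a+b+1}{B}-6\,d_{\rm KS}\big(\overline F(Z),U(0,1)\big),\tag{2}
$$
where $d_{\rm KS}$ is the Kolmogorov–Smirnov distance. An interval tuned by (2) remains too long by a fixed amount, however large $B$ is. Theorem 2 of PK, which rests on Ehm (1991), removes the factor $3/2$ but adds a slack of order $(\log B/B)\sum_i\kappa_i^2$. Here $\kappa_i$ is the largest gap between $F_i(z)$ and the distribution function of $\psi(Z)$ at $\psi(z)$.

PK close by asking for sharper bounds in this regime, for results on intervals with general measurable endpoints, and for the tradeoff between validity, efficiency and the budget $B$. We treat these together for conditionally independent replicates: how small can a set be if it must cover $\psi(Z)$ with probability $1-\alpha$ whenever $\overline F(Z)$ is uniform?

It turns out that no choice of fixed ranks is optimal, however precisely its coverage is computed. The reason can be described informally. Heterogeneity reduces the variance of the number of replicates below $\psi(Z)$. This helps when $\psi(Z)$ is just inside the ideal interval and hurts when it is just outside. The sampling scheme may depend on $Z$, so it may reduce the variance only where this hurts. We show that the resulting loss of coverage is proportional to the peak density of the interval's endpoint. An endpoint spread over a range $\tau\gg B^{-1/2}$ therefore needs a safety margin of order $1/(B\tau)$, while the spread itself costs order $\tau^2$ in expected length. The best spread is $\tau\asymp B^{-1/3}$, much larger than the Monte Carlo error of a sample quantile. An optimal interval has to add noise.

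Several ingredients have precedents. Randomizing between two adjacent ranks is a standard cure for discreteness; see Remark 3 of PK. Huber (2019) and Ramdas and Manole (2023) sharpen Markov-type inequalities by randomizing a threshold uniformly, and our interval uses this device. Our comparison of Bernoulli sums is a quantitative form of the pairwise averaging in Hoeffding (1956) and Gleser (1975). Our least favourable models use the fact that a conditional mean of a uniform variable is less dispersed than a uniform, which is central to Meng (1994).

For IID replicates, the power lost by Monte Carlo tests was studied by Jöckel (1986) and by Hall and Titterington (1989). He and Lam (2024) find optimal intervals under a budget when the replicates are asymptotically Gaussian. Barber and Ramdas (2026) study validity when the replicates are not jointly exchangeable with the data. We know of no earlier lower bound for general rules in the model of (2).

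### 1.1 Contributions

1. We prove a finite-sample version of (2) for ranks drawn from windows of length $n$. The factor $3/2$ becomes $1+1/(2n)$, and the case $n=1$ implies (2).

2. We bound from below the expected size of every valid set, randomized or not, at a smooth IID benchmark. At a fixed level, the optimal excess size has order $B^{-1}+(K\wedge B)^{2/3}B^{-4/3}$, where $K$ bounds the heterogeneity. We find the leading constant when $K/\sqrt B$ tends to $0$ or to $\infty$. In the second case, the free endpoints of every asymptotically optimal interval are asymptotically uniform.

3. With unrestricted heterogeneity, we show that no non-randomized interval improves on fixed order statistics to leading order. Their excess size is of order $B^{-1/2}$.

4. For one-sided benchmarks, we show that the leading constant for $K/\sqrt B\to\infty$ remains a local minimax lower bound even if the pooled law of the replicates must equal the law of $\psi(Z)$.

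**Organization.** Section 2 states the results. Section 3 specializes them to the stratified bootstrap and to Monte Carlo tests, and Section 4 lists what remains open. The proofs are in the appendix.

## 2 Master theorems

Throughout, $W_1,\ldots,W_B$ and $\psi(Z)$ take values in an open interval $\mathcal W$, and the $W_i$ are independent given $Z$. Set $W_{(0)}=\inf\mathcal W$ and $W_{(B+1)}=\sup\mathcal W$. As in PK, $\widetilde d_{\rm KS}$ is the largest discrepancy between two laws over intervals $(x,y]$, so that $\widetilde d_{\rm KS}\le2d_{\rm KS}$.

We begin with the construction. Let $n\ge1$ be an integer and let $a\in[(n+1)/2,\,B-(n-1)/2]$ be real. A *random rank with centre $a$ and window $n$* is the integer nearest to $a+n(\xi-1/2)$, where $\xi\sim U(0,1)$ is independent of the data and the replicates. Its mean is $a$. We also allow the centre $a=0$, in which case the rank is $0$.

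**Theorem 1.** *For $j=1,2$, let $J_j$ be a random rank with centre $a_j$ and window $n_j$. Put $k_j=(a_j-(n_j+1)/2)_+$. Then*
$$
\mathbb P\big(\psi(Z)\in[W_{(J_1)},W_{(B+1-J_2)}]\big)\ge1-\frac1{B+1}\sum_{j=1}^2\Big(a_j+\frac{k_j(B-k_j)}{2n_jB}\Big)-\widetilde d_{\rm KS}\big(\overline F(Z),U(0,1)\big).
$$
*In particular, if $n_1=n_2=n$, the coverage is at least*
$$
1-\Big(1+\frac1{2n}\Big)\frac{a_1+a_2}{B+1}-\widetilde d_{\rm KS}\big(\overline F(Z),U(0,1)\big).\tag{3}
$$

Taking $n=1$, $a_1=a$ and $a_2=b+1$ in (3) gives (2) with a smaller slack. The proof is in Section S.1.

To ask whether this can be improved, we need a class of competitors. Fix $\alpha\in(0,1)$, and measure heterogeneity by
$$
H(Z)=\sum_{i=1}^B\big(F_i(Z)-\overline F(Z)\big)^2.
$$
This is at most $\sum_i\kappa_i^2$ and at most $B\overline F(Z)(1-\overline F(Z))$. For $K\in[0,\infty]$, let $\mathcal M_B(K)$ be the class of models in which $\overline F(Z)\sim U(0,1)$ and $H(Z)\le K$ almost surely. The class $\mathcal M_B(0)$ contains the conditionally IID models with zero slack. The class $\mathcal M_B(\infty)$ is the setting of (2) with zero slack.

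A *rule* is a set $C=C(W_1,\ldots,W_B,\xi)\subset\mathcal W$, where $\xi$ is independent external randomness. We require only that $\mathbf 1\{t\in C\}$ be jointly Borel in $t$, the replicates and $\xi$. The rule is *$K$-valid* if $\mathbb P(\psi(Z)\in C)\ge1-\alpha$ throughout $\mathcal M_B(K)$.

Size is measured by a measure $\Lambda$ on $\mathcal W$, such as length. The *excess size* of $C$ at a benchmark distribution $F$ is
$$
\mathcal E_F(C)=\mathbb E_F\,\Lambda(C)-\inf\{\Lambda(A):F(A)\ge1-\alpha\},
$$
where the subscript $F$ means that the replicates are IID from $F$. Rules may be tailored to $F$ and $\Lambda$. Let $\mathcal E_B^*(K)$ be the infimum of $\mathcal E_F(C)$ over $K$-valid rules. The following assumption is in force from now on.

**Assumption A.** The function $F$ is continuous and strictly increasing from $\mathcal W$ onto $(0,1)$, and
$$
\Lambda(A)=\int_0^1\mathbf 1\{F^{-1}(v)\in A\}\,\ell(v)\,dv,
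$$
where $\ell>0$ is continuously differentiable on $(0,1)$ and $\int_0^1v(1-v)\ell(v)\,dv<\infty$. There are $\lambda>0$ and $0\le u_1<u_2<1$ with $u_2-u_1=1-\alpha$ such that $\ell<\lambda$ on $(u_1,u_2)$ and $\ell>\lambda$ outside $[u_1,u_2]$. Finally, $\ell'(u)\ne0$ for each $u\in\mathcal U:=\{u_1,u_2\}\cap(0,1)$.

The smallest set of $F$-probability $1-\alpha$ is then the interval between the quantiles $u_1$ and $u_2$. For length, $\ell=1/(f\circ F^{-1})$, where $f$ is the density of $F$. Normal benchmarks satisfy the assumption with $u_1=\alpha/2$. Half-normal and exponential benchmarks satisfy it with $u_1=0$, which we call the one-sided case.

Our main tool bounds how conservative a valid rule must be. For a sequence of rules $C_B$, define
$$
r_B(v)=\mathbb P_F\big(F^{-1}(v)\notin C_B\big),\qquad \beta_B=\alpha-\int_0^1r_B(v)\,dv.
$$
Thus $\beta_B$ is the overcoverage when the replicates and the target are IID from $F$. Let $e_{u_1}=-1$ and $e_{u_2}=1$ be the outward directions. We say that $C_B$ has *profile* $\rho_u$ at $u\in\mathcal U$ on the scale $\tau_u\to0$ if
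$$
\int_x^yr_B(u+e_u\tau_ut)\,dt\longrightarrow\int_x^y\rho_u(t)\,dt\qquad\text{for all }x<y.
$$
By weak compactness, profiles always exist along subsequences. Let $N(\rho)$ be the least $N\ge0$ for which $\rho(x)-Nx$ agrees almost everywhere with a nonincreasing function, and put $N(\rho)=\infty$ if there is none. For an interval whose rescaled endpoints have limiting densities, $N(\rho_u)$ is the peak of the corresponding density.

Here and below $K$ may depend on $B$, and
$$
\sigma_u^2=u(1-u),\qquad K_u=\min\{K,\,B\sigma_u^2\}.
$$

**Proposition 1.** *Let $K\ge1$. Let $C_B$ be $K$-valid rules with profiles $\rho_u$ on scales $\tau_u\to0$, and suppose that $\sqrt{K_u}/(B\tau_u)\to0$ for $u\in\mathcal U$. Then, for any finite constants $N_u\le N(\rho_u)$,*
$$
\beta_B\ge\sum_{u\in\mathcal U}\big(N_u-o(1)\big)\frac{K_u}{2B^2\tau_u}.
$$

The proof, in Section S.2, builds a model in $\mathcal M_B(K)$ in which the replicates are, up to an exponentially small error, an IID sample from $F$ independent of the target. The law of the target is slightly different from $F$. No rule can detect the difference from the replicates, so every valid rule must leave a margin for it.

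We can now state the optimal excess size. Define
$$
w_u=\Big(\frac{3\lambda K_u}{4|\ell'(u)|B^2}\Big)^{1/3},\qquad
A_B=\sum_{u\in\mathcal U}\frac{|\ell'(u)|\sigma_u^2}{2B},\qquad
R_B=\sum_{u\in\mathcal U}\frac{|\ell'(u)|w_u^2}{2}.
$$

**Theorem 2.** *Under Assumption A, for any sequence of bounds $K\in[0,\infty]$, as $B\to\infty$,*
$$
(1-o(1))\max\{A_B,R_B\}\le\mathcal E_B^*(K)\le(1+o(1))(A_B+R_B).
$$
*The upper bound is achieved by the interval of Theorem 1 with windows $1+\lfloor2Bw_u\rfloor$ and suitable centres. In particular,*
$$
\lim_{B\to\infty}B^{2/3}\,\mathcal E_B^*(\infty)=\sum_{u\in\mathcal U}\Big(\frac9{128}\,\lambda^2\,|\ell'(u)|\,u^2(1-u)^2\Big)^{1/3}.\tag{4}
$$
*Suppose further that $K/\sqrt B\to\infty$, and let $[g_1,g_2]$ be $K$-valid, possibly randomized intervals with excess size $(1+o(1))R_B$. Then, for each $u_j\in\mathcal U$, the variable $(F(g_j)-u_j)/w_{u_j}$ converges in distribution to $U(-1,1)$.*

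Since $A_B\asymp1/B$ and $R_B\asymp(K\wedge B)^{2/3}B^{-4/3}$, there is a transition at $K\asymp\sqrt B$. If $K=o(\sqrt B)$, then $\mathcal E^*_B(K)\sim A_B$, and heterogeneity costs nothing to leading order. If $K/\sqrt B\to\infty$, then $\mathcal E^*_B(K)\sim R_B$, and the optimal endpoints fluctuate on a scale $w_u\gg B^{-1/2}$. The proof is in Section S.3.

**Remark 1 (The quantities $\kappa_i$).** We have $H\le\sum_i\kappa_i^2$, and the models in Section S.2 satisfy $\sum_i\kappa_i^2=O(K)$. So, when $K/\sqrt B\to\infty$, the optimal order is unchanged if the bound $K$ is placed on the sum $\sum_i\kappa_i^2$ from Theorem 2 of PK.

One might hope to avoid external randomness by using a smoothed quantile estimator, or by extracting random digits from the replicates. The following result rules out every such interval when heterogeneity is unrestricted.

**Theorem 3.** *Let $\mathcal E_B^{\rm det}$ be the infimum of $\mathcal E_F$ over $\infty$-valid intervals $[g_1(W_1,\ldots,W_B),\,g_2(W_1,\ldots,W_B)]$ with Borel functions $g_1,g_2$. Under Assumption A,*
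$$
\lim_{B\to\infty}B^{1/2}\,\mathcal E_B^{\rm det}=\lambda\sum_{u\in\mathcal U}\sqrt{\frac{u(1-u)}{2\pi}}.
$$
*The limit is attained by order statistics with fixed ranks.*

The upper bound follows from PK's argument for (2), with its last integral evaluated asymptotically. The new part is the lower bound, which assumes no symmetry, monotonicity or continuity of $g_1$ and $g_2$. See Section S.4.

Uniformity of $\overline F(Z)$ is a weak form of calibration, and one may suspect that the lower bounds exploit this. Call a model *exactly consistent* if $\psi(Z)$ has a continuous distribution function $G$ and, almost surely,
$$
\frac1B\sum_{i=1}^B\mathbb P(W_i\le x\mid Z)=G(x)\qquad\text{for all }x.
$$
This is bootstrap consistency with no error at all. In the one-sided case, the lower bound $R_B$ persists under this restriction if the worst case is taken over a small neighbourhood of $F$.

**Theorem 4.** *Suppose that Assumption A holds with $u_1=0$ and $\ell$ nondecreasing, and that $K/\sqrt B\to\infty$. For every $\varepsilon>0$ there is a smooth $h:[0,1]\to[0,1]$ with $h(0)=h(1)=0$ such that the following holds for $G_q=F+q\,h(F)$ and all sufficiently small $q_0>0$. If $C_B$ has coverage at least $1-\alpha$ in every exactly consistent model in $\mathcal M_B(K)$, then*
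$$
\liminf_{B\to\infty}\ \frac1{R_B}\sup_{|q|\le q_0}\mathcal E_{G_q}(C_B)\ge1-\varepsilon.
$$

The proof is in Section S.5.

## 3 Applications

### 3.1 Stratified bootstrap

Let $D_m$ be a sample, let $S_m(\theta)$ be a real-valued root, and let $\theta_0$ be the true parameter. Write $P^*$ for the law of a bootstrap replicate of the root given $D_m$, and put $F_0(D_m)=P^*((-\infty,S_m(\theta_0)])$.

A stratified scheme draws $W_i\sim P_i^*$ independently given $D_m$, where the laws $P_i^*$ average to $P^*$. For example, one may split the possible resamples into equally likely groups according to a cheap approximation of the root, and sample each group equally often. The groups may depend on the data in any way.

**Corollary 1.** *Let $n\ge1$ and $a=n\alpha(B+1)/(2n+1)$, and suppose $a\ge(n+1)/2$. Let $J_1,J_2$ be random ranks with centre $a$ and window $n$. For every stratified scheme, the set $\mathrm{CI}=\{\theta:S_m(\theta)\in[W_{(J_1)},W_{(B+1-J_2)}]\}$ satisfies*
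$$
\mathbb P(\theta_0\in\mathrm{CI})\ge1-\alpha-\widetilde d_{\rm KS}\big(F_0(D_m),U(0,1)\big).
$$

This is the slack that Corollary 1 of PK gives for unstratified resampling. For an illustration, take $B=999$ and $\alpha=0.1$. The choice that PK derive from (2) is $a=b=32$, with IID coverage $0.935$. By (3), one may instead draw each rank uniformly from $\{37,\ldots,61\}$, with IID coverage $0.902$.

For a standard normal benchmark and $\alpha=0.1$, the leading terms of the excess length are as follows.

| Rule | Excess length |
|---|---|
| Equal-tailed interval tuned by (2) | $0.38$ |
| Best non-randomized interval, $K=\infty$ | $1.69\,B^{-1/2}$ |
| Best rule, $K=\infty$ (windows $\approx0.26\,B^{2/3}$) | $2.64\,B^{-2/3}$ |
| Best rule, $K=o(\sqrt B)$ | $7.3\,B^{-1}$ |

**Remark 2 (Negatively dependent resampling).** The proof of Theorem 1 uses independence only to bound a convex function of the count $\sum_i\mathbf 1\{W_i\le\psi(Z)\}$ in expectation. Shao (2000) shows that such an expectation is no larger for negatively associated summands than for independent ones with the same marginals. Theorem 1 therefore also holds when the replicates are negatively associated given $Z$.

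### 3.2 Monte Carlo tests

A rule $C$ defines a test that rejects when the statistic $\psi(Z)$ falls outside $C$. Consider an alternative under which the replicates are IID from $F$, the statistic is independent of them, and $F(\psi(Z))$ has density $\ell$. The *power loss* is the power of the level-$\alpha$ Neyman–Pearson test minus the power of the Monte Carlo test.

**Corollary 2.** *Let $F$ be as in Assumption A. Let $\ell$ be positive, strictly increasing and continuously differentiable, and put $\lambda=\ell(1-\alpha)$ and $\lambda'=\ell'(1-\alpha)$. Suppose $\lambda'>0$. Among tests with level $\alpha$ throughout $\mathcal M_B(\infty)$, the smallest power loss is*
$$
(1+o(1))\Big(\frac{9\lambda^2\lambda'\alpha^2(1-\alpha)^2}{128\,B^2}\Big)^{1/3}.
$$
*Among those whose acceptance region is a non-randomized closed interval, it is $(1+o(1))\lambda\sqrt{\alpha(1-\alpha)/(2\pi B)}$.*

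Both corollaries are proved in Section S.6.

## 4 Discussion

With unrestricted heterogeneity, the factor $3/2$ in (2) can be brought arbitrarily close to one as $B$ grows, but the IID efficiency cannot be recovered by any function of the replicates. At a smooth benchmark, the unavoidable excess size has order $B^{-2/3}$. An interval attains that order only by using external randomness. The price is greater variability between runs.

The lower bounds concern rules that see only the replicates. A procedure that also uses the design of the strata may do better. The optimal window depends on $\lambda/|\ell'(u)|$, although the guarantee in Theorem 1 holds for every window.

Three questions remain. When $K\asymp\sqrt B$, Theorem 2 determines the constant only within a factor of two. Theorem 3 does not cover non-randomized sets other than intervals, or smaller values of $K$. Finally, the lower bounds are for fixed $\alpha$, and the regime in which $\alpha B$ stays bounded needs a different analysis.

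# Appendix

Write $S_v$ for a $\mathrm{Bin}(B,v)$ variable, and recall that $\int_0^1\mathbb P(S_v=s)\,dv=1/(B+1)$ for $0\le s\le B$. Let $\varphi_y$ be the $N(0,y)$ density. We use three published facts about a sum $S$ of at most $B$ independent Bernoulli variables.

* **(F1)** (Hoeffding, 1963.) $\mathbb P(|S-\mathbb ES|\ge x)\le2e^{-2x^2/B}$ for $x>0$.
* **(F2)** (Platonov's local limit theorem; see Pitman, 1997.) If $y=\operatorname{Var}S>0$, then $\sup_{s\in\mathbb Z}|\mathbb P(S=s)-\varphi_y(s-\mathbb ES)|\le C/y$ for a universal constant $C$.
* **(F3)** (Hoeffding, 1956.) If there are $B$ summands and $\mathbb ES=Bv$, then $\mathbb P(S<k)\le\mathbb P(S_v<k)$ for integers $k\le Bv$.

From Section S.2 on, we apply $F$ to all variables. So we may assume that $\mathcal W=(0,1)$ and that $F$ is uniform. Let $r_*$ be the indicator of the complement of $[u_1,u_2]$. By Fubini's theorem and the sign conditions on $\ell-\lambda$,
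$$
\mathcal E_F(C_B)=\int_0^1(r_*-r_B)\,\ell=\lambda\beta_B+\int_0^1|r_*-r_B|\,|\ell-\lambda|.\tag{E.1}
$$
For $v\in(0,1)$ and $p\in[0,1]$, let $\mu_{v,p}$ be the law with density $p/v$ on $(0,v]$ and $(1-p)/(1-v)$ on $(v,1)$. It is affine in $p$, and $\mu_{v,v}$ is uniform.

## S.1 Proof of Theorem 1

Let $\mathbf p\in[0,1]^B$ have average $v$, and let $S(\mathbf p)$ be a sum of independent $\mathrm{Bernoulli}(p_i)$ variables. For an integer $k$, define
$$
D_k(\mathbf p)=\mathbb E(k-S_v)_+-\mathbb E(k-S(\mathbf p))_+.
$$

**Lemma 1.** *Let $S_t^{ij}$ be a sum of independent Bernoulli variables with parameters $v+t(p_l-v)$, $l\notin\{i,j\}$. Then*
$$
D_k(\mathbf p)=\frac1B\sum_{i<j}(p_i-p_j)^2\int_0^1t\,\mathbb P(S_t^{ij}=k-1)\,dt\ \ge0.
$$

*Proof.* Put $g(s)=(k-s)_+$ and $d_i=p_i-v$, and let $\Delta$ be the forward difference. Let $S_t^i$ be the corresponding sum with only index $i$ omitted, and put $y_i=\mathbb E\Delta g(S_t^i)$. Since $\sum_id_i=0$,
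$$
\frac d{dt}\,\mathbb Eg\big(S(v\mathbf 1+t\mathbf d)\big)=\sum_id_iy_i=\frac1B\sum_{i<j}(d_i-d_j)(y_i-y_j).
$$
Conditioning on the remaining summand gives $y_i-y_j=-t(d_i-d_j)\,\mathbb E\Delta^2g(S_t^{ij})$. Also $\Delta^2g(s)=\mathbf 1\{s=k-1\}$. Integrate over $t\in[0,1]$. ∎

Now let $S=\sum_i\mathbf 1\{W_i\le\psi(Z)\}$. The interval can miss $\psi(Z)$ only if $S<J_1$ or $B-S<J_2$. Consider the first event, drop the subscript, and assume $a>0$.

Splitting $n\xi$ into its integer and fractional parts shows that $J=k'+J'$. Here $J'$ is uniform on $\{1,\ldots,n\}$, and $k'\in\{\lfloor k\rfloor,\lceil k\rceil\}$ is independent of $J'$ with mean $k$. In particular $0\le k'\le B-n$. For every integer $s$,
$$
\mathbb P(s<J\mid k')=\frac{(k'+n-s)_+-(k'-s)_+}{n}.
$$
Take $\mathbf p=(F_i(Z))_i$ and $v=\overline F(Z)$. Since $D_{k'+n}(\mathbf p)\ge0$,
$$
\mathbb P(S<J\mid Z,k')\le\mathbb P(S_v<J\mid k')+\frac{D_{k'}(\mathbf p)}n.\tag{E.2}
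$$
By Jensen's inequality, $D_{k'}(\mathbf p)\le\mathbb E(k'-S_v)_+-(k'-Bv)_+$. This bound has integral
$$
\int_0^1\big[\mathbb E(k'-S_v)_+-(k'-Bv)_+\big]dv=\frac{k'(k'+1)}{2(B+1)}-\frac{k'^2}{2B}=\frac{k'(B-k')}{2B(B+1)}.\tag{E.3}
$$
The left side of (E.2) is therefore at most
$$
\min\Big\{1,\ \frac{\mathbb E(k'+n-S_v)_+-(k'-Bv)_+}{n}\Big\}.
$$
As a function of $v$, this is continuous, equals $1$ for $Bv\le k'$, and is nonincreasing afterwards. Average over $k'$, using the concavity of $x(B-x)$. We obtain a continuous nonincreasing $M_1:[0,1]\to[0,1]$ with
$$
\mathbb P(S<J_1\mid Z)\le M_1(\overline F(Z)),\qquad\int_0^1M_1\le\frac{a_1}{B+1}+\frac{k_1(B-k_1)}{2n_1B(B+1)}.
$$
The same argument for $B-S$ gives a continuous nondecreasing $M_2$ with the corresponding properties. If $a_j=0$, take $M_j=0$.

Let $\Gamma(x)=\mathbb P(\overline F(Z)\le x)-\mathbb P(U(0,1)\le x)$. Integrating over the level sets of $M_1$ and $M_2$ gives
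$$
\mathbb EM_1(\overline F(Z))\le\int_0^1M_1+\sup\Gamma,\qquad \mathbb EM_2(\overline F(Z))\le\int_0^1M_2-\inf\Gamma.
$$
Since $\sup\Gamma-\inf\Gamma=\widetilde d_{\rm KS}(\overline F(Z),U(0,1))$, the first claim follows. The bound (3) follows from $k_j(B-k_j)/B\le a_j$. ∎

## S.2 Proof of Proposition 1

Fix $\varepsilon\in(0,1)$.

**Test functions.** For each $u\in\mathcal U$, there is a smooth compactly supported $\chi_u:\mathbb R\to[0,1]$ with
$$
-\int\rho_u\chi_u''\ge N_u-\varepsilon.\tag{E.4}
$$
If $N_u\le\varepsilon$, take $\chi_u=0$. Otherwise, some smooth compactly supported probability density $g$ satisfies $-\int\rho_ug'\ge N_u-\varepsilon/2$. If none did, the distributional derivative of $\rho_u$ would be at most $N_u-\varepsilon/2<N(\rho_u)$. Choose another such density $\widetilde g$, supported to the right of $g$, with $\int|\widetilde g'|\le\varepsilon/2$. Then $\chi_u(x)=\int_{-\infty}^x(g-\widetilde g)$ satisfies (E.4). Put
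$$
\pi_u(v)=\chi_u\big(e_u(v-u)/\tau_u\big).
$$

**Perturbations.** For $u\in\mathcal U$, let $X_1,\ldots,X_B$ be IID $\mathrm{Bernoulli}(u)$ with average $\overline X$. Set
$$
\theta_u=\sqrt{\frac{(1-\varepsilon)K_u}{B\sigma_u^2}},\qquad\delta_i=\theta_u(X_i-u),\qquad Y_u=\frac1B\sum_i\delta_i.
$$
Then $\theta_u\le\sqrt{1-\varepsilon}$, and
$$
\mathbb EY_u=0,\qquad\mathbb EY_u^2=(1-\varepsilon)K_u/B^2,\qquad\mathbb E|Y_u|^3=O(K_u^{3/2}/B^3).\tag{E.5}
$$
Fix $\eta>0$ so small that the intervals $[u-2\eta,u+2\eta]$ are disjoint subsets of $(0,1)$, and $(1-\varepsilon)x(1-x)\le\sigma_u^2$ whenever $|x-u|\le\eta$. Let $\delta_i'$ and $Y_u'$ equal $\delta_i$ and $Y_u$ on the event $\{|\overline X-u|\le\eta\}$, and zero otherwise. By (F1), this event fails with probability $O(e^{-cB})$ for some $c>0$. On the event, $\sum_i(\delta_i-Y_u)^2=\theta_u^2B\overline X(1-\overline X)$. Hence, always,
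$$
|Y_u'|\le\eta,\qquad\sum_i(\delta_i'-Y_u')^2\le K.\tag{E.6}
$$

**The model.** Take $B$ so large that every $v$ in the support of $\pi_u$ satisfies $|v-u|\le\eta$ and $v+\delta_i\in[0,1]$. Define
$$
\pi_0(v)=1-\sum_{u\in\mathcal U}\mathbb E\,\pi_u(v-Y_u').
$$
The terms of the sum lie in $[0,1]$ and have disjoint supports inside $(0,1)$. So $\pi_0\ge0$, and $\pi_0+\sum_u\pi_u$ is a probability density on $(0,1)$.

Draw a label $I\in\{0\}\cup\mathcal U$ and a point $V$ with $\mathbb P(I=i,V\in dv)=\pi_i(v)\,dv$. If $I=0$, put $p_i=V$ for all $i$. If $I=u$, put $p_i=V+\delta_i'$, using independently drawn perturbations for $u$. Let $Z=(V,p_1,\ldots,p_B)$ and $\psi(Z)=V$. Given $Z$, draw $W_i\sim\mu_{V,p_i}$ independently.

Then $F_i(Z)=p_i$. The density of $\overline F(Z)$ is $\pi_0+\sum_u\mathbb E\pi_u(\cdot-Y_u')=1$, and $H(Z)\le K$ by (E.6). The model belongs to $\mathcal M_B(K)$.

**Its miscoverage.** Suppose that $\delta_i$ were used in place of $\delta_i'$. These variables are independent and centred, and $\mu_{v,p}$ is affine in $p$. The replicates would therefore be IID uniform given $(I,V)$. So the conditional miscoverage given $(I,V)$ differs from $r_B(V)$ by $O(e^{-cB})$. Validity gives
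$$
\int r_B\Big(\pi_0+\sum_u\pi_u\Big)\le\alpha+O(e^{-cB}).
$$
Substitute the definition of $\pi_0$ and replace $Y_u'$ by $Y_u$, at a further cost of $O(e^{-cB})$. This yields
$$
\beta_B\ge\sum_{u\in\mathcal U}\int_0^1r_B(v)\big[\pi_u(v)-\mathbb E\pi_u(v-Y_u)\big]dv-O(e^{-cB}).
$$
By Taylor's formula in $L^1$ and (E.5),
$$
\Big\|\pi_u-\mathbb E\pi_u(\cdot-Y_u)+\tfrac12\mathbb EY_u^2\,\pi_u''\Big\|_1\le\tfrac16\mathbb E|Y_u|^3\,\|\pi_u'''\|_1=O\Big(\frac{K_u^{3/2}}{B^3\tau_u^2}\Big)=o\Big(\frac{K_u}{B^2\tau_u}\Big).
$$
Moreover $\int r_B\pi_u''=\tau_u^{-1}\big(\int\rho_u\chi_u''+o(1)\big)$. The exponential term is negligible because $K\ge1$. With (E.4), we conclude that
$$
\beta_B\ge\sum_{u\in\mathcal U}\big[(1-\varepsilon)(N_u-\varepsilon)-o(1)\big]\frac{K_u}{2B^2\tau_u}.
$$
As $\varepsilon$ is arbitrary, the proposition follows. ∎

For Remark 1, note that $|p_i-V|\le\max_u\theta_u=O(\sqrt{K/B})$. By the Taylor bound, the density of $V$ is within $o(\sqrt K/B)$ of $1$ in $L^1$. Hence $\kappa_i=O(\sqrt{K/B})$ for every $i$.

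## S.3 Proof of Theorem 2

The upper bound needs a version of (E.3) that takes $K$ into account.

**Lemma 2.** *Let $k$ be a sequence of integers with $k/B\to u\in(0,1)$. Let $\overline D_k(v)$ be the maximum of $D_k(\mathbf p)$ over vectors $\mathbf p$ with average $v$ and $\sum_i(p_i-v)^2\le K$. Then*
$$
\int_0^1\overline D_k(v)\,dv\le(1+o(1))\frac{K_u}{2B}.
$$

*Proof.* Fix $\varepsilon\in(0,1)$. For those $B$ with $K\ge(1-\varepsilon)B\sigma_u^2$, (E.3) bounds the integral by $(1+o(1))K_u/(2B(1-\varepsilon))$. Suppose now that $K<(1-\varepsilon)B\sigma_u^2$. Put $H=\sum_i(p_i-v)^2$, and note that $B^{-1}\sum_{i<j}(p_i-p_j)^2=H$.

The variable $S_t^{ij}$ has mean in $[Bv-2,Bv]$ and variance within $1/2$ of $Bv(1-v)-t^2H$. If $|Bv-k|>\sqrt B\log B$, Lemma 1 and (F1) give $D_k(\mathbf p)\le K/B^2$ for large $B$.

Otherwise, put $y=k(B-k)/B$. The variance is then $y-t^2H+O(\sqrt B\log B)$, which is at least a positive constant times $B$. For variances of order $B$, the normal density has derivative $O(B^{-1})$ in its argument and $O(B^{-3/2})$ in its variance. So (F2) gives, uniformly,
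$$
\mathbb P(S_t^{ij}=k-1)=\varphi_{y-t^2H}(k-Bv)+O(\log B/B).
$$
Insert this in Lemma 1 and substitute $x=t^2H$:
$$
D_k(\mathbf p)\le\frac12\int_0^K\varphi_{y-x}(k-Bv)\,dx+O(K\log B/B).
$$
Integrating over both ranges of $v$ gives at most $K/(2B)+O(K(\log B)^2/B^{3/2})$. Let $\varepsilon\to0$. ∎

**Step 1: the upper bound.** Fix $\varepsilon>0$. For $u\in\mathcal U$, set
$$
n_u=1+\lfloor2Bw_u\rfloor,\qquad b_u=(1+\varepsilon)\frac{K_u}{2Bn_u}\le(1+\varepsilon)\frac{|\ell'(u)|w_u^2}{3\lambda}.
$$
Use these windows with the centres $a_1=(B+1)(u_1-b_{u_1})$ and $a_2=(B+1)(1-u_2-b_{u_2})$. If $u_1=0$, take $a_1=0$. By (E.2) and Lemma 2, for large $B$ the two miss probabilities are at most $u_1$ and $1-u_2$ throughout $\mathcal M_B(K)$. The interval is therefore $K$-valid.

Let $L$ be a primitive of $\ell$. It is integrable on $(0,1)$ by Assumption A. Let $T$ be the endpoint of the interval near $u$ when the replicates are IID uniform. Outside any fixed neighbourhood of $u$, the density of $T$ is uniformly exponentially small, by (F1). Taylor's theorem thus gives
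$$
\mathbb EL(T)-L(u)=\lambda\,\mathbb E(T-u)+\big(\tfrac12\ell'(u)+o(1)\big)\mathbb E(T-u)^2.\tag{E.7}
$$
Here $\mathbb E(T-u)=e_ub_u$. The rank has variance at most $(n_u^2+2)/12$, and $w_u=O(B^{-1/3})$. The beta moments of uniform order statistics give
$$
\mathbb E(T-u)^2\le\frac{\sigma_u^2}B+\frac{w_u^2}3+o(1/B).
$$
This endpoint contributes $e_u(\mathbb EL(T)-L(u))$ to the excess size, and $e_u\ell'(u)=|\ell'(u)|$. Its contribution is at most
$$
(1+\varepsilon+o(1))\,|\ell'(u)|\Big(\frac{w_u^2}3+\frac{w_u^2}6+\frac{\sigma_u^2}{2B}\Big).
$$
Sum over $u$, and let $\varepsilon\to0$ sufficiently slowly.

**Step 2: the lower bound $A_B$.** Let $C_B$ be $K$-valid. Let $m(v,p)$ be the probability that $v\notin C_B$ when the replicates are IID from $\mu_{v,p}$, and put $m^*(p)=\sup_vm(v,p)$. The number of replicates in $(0,v]$ is sufficient for $p$. Hence
$$
|m(v,p)-m(v,p')|\le d_{\rm TV}(S_p,S_{p'})\le B|p-p'|,\tag{E.8}
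$$
and $m^*$ satisfies the same bound.

By (E.8), there are step functions $v(\cdot)$ for which $m(v(p),p)$ is uniformly as close to $m^*(p)$ as we wish. Take $Z\sim U(0,1)$ and $\psi(Z)=v(Z)$, and draw the replicates IID from $\mu_{v(Z),Z}$ given $Z$. This model lies in $\mathcal M_B(0)$, so $\int m^*\le\alpha$. Also $r_B(v)=m(v,v)\le m^*(v)$. Therefore
$$
\mathcal E_F(C_B)\ge\int(r_*-m^*)\ell\ge\int|r_*-m^*|\,|\ell-\lambda|.
$$
Fix $x>0$ and put $p_\pm=u\pm x\sigma_u/\sqrt B$. By (E.8),
$$
|r_*-m^*|(p_+)+|r_*-m^*|(p_-)\ge1-d_{\rm TV}(S_{p_+},S_{p_-})\longrightarrow2\Phi(-x),
$$
where $\Phi$ is the standard normal distribution function. The limit follows from the central limit theorem, because a monotone likelihood ratio makes $d_{\rm TV}$ equal to $d_{\rm KS}$. Fatou's lemma now gives
$$
\liminf_BB\,\mathcal E_F(C_B)\ge\sum_u|\ell'(u)|\sigma_u^2\int_0^\infty2x\Phi(-x)\,dx=\sum_u\frac{|\ell'(u)|\sigma_u^2}2.
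$$

**Step 3: the lower bound $R_B$.** We may assume $K\ge1$, since otherwise $R_B=o(A_B)$. Given any subsequence, pass to a further one along which $C_B$ has profiles $\rho_u$ on the scales $w_u$. Proposition 1 applies, because $\sqrt{K_u}/(Bw_u)\asymp w_u^{1/2}\to0$. Note that
$$
\frac{\lambda K_u}{2B^2w_u}=\frac23|\ell'(u)|w_u^2,\qquad|\ell(u+e_uw_ux)-\lambda|=(1+o(1))|\ell'(u)|w_u|x|,
$$
the latter uniformly for bounded $x$. Apply the proposition to the first term on the right of (E.1). In the second term, restrict to a bounded range of $x$ and pass to the profile. We find that
$$
\mathcal E_F(C_B)\ge\sum_u|\ell'(u)|w_u^2\,(c_u-o(1))\qquad\text{for any constants }c_u<\mathcal J(\rho_u),\tag{E.9}
$$
where
$$
\mathcal J(\rho)=\frac23N(\rho)+\int_0^\infty x\,[1-\rho(x)+\rho(-x)]\,dx.
$$
If $N=N(\rho)$ is finite, then $\rho(x)-\rho(-x)\le\min\{1,2Nx\}$ for almost every $x>0$. By the arithmetic–geometric mean inequality,
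$$
\mathcal J(\rho)\ge\frac{2N}3+\frac1{24N^2}\ge\frac12.\tag{E.10}
$$
If $N=\infty$, then $\mathcal J(\rho)=\infty$. Hence $\mathcal E_F(C_B)\ge(1-o(1))R_B$. Taking $K=\infty$ in Steps 1 and 3 gives (4).

**Step 4: the law of the endpoints.** Equality throughout (E.10) forces $N=1/2$ and $\rho(x)-\rho(-x)=\min\{1,x\}$ almost everywhere. Thus $\rho=0$ below $-1$ and $\rho=1$ above $1$. The bound on the slope then forces $\rho(x)=(1+x)/2$ in between.

Suppose $\mathcal E_F(C_B)\sim R_B$. The scales $w_u$ are of the same order, so (E.9) shows that every subsequential profile is this function. It is therefore the profile of the whole sequence.

Let $C_B=[g_1,g_2]$ and $u=u_2$. Since the profile vanishes on $[-3,-2]$, we have $\mathbb P(g_1>u-2w_u)\to0$. So, uniformly in $x\ge-2$ on bounded sets,
$$
r_B(u+w_ux)=\mathbb P\big((g_2-u)/w_u<x\big)+o(1).
$$
Monotone functions whose integrals over intervals converge to those of a continuous function converge pointwise in the interior. This proves the claim for $g_2$. The argument for $g_1$ is symmetric. ∎

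## S.4 Proof of Theorem 3

**Lower bound.** Let $[g_1,g_2]$ be $\infty$-valid. For IID uniform replicates, let $k_1$ be the essential supremum of $\#\{i:W_i<g_1\}$, and let $k_2$ be that of $\#\{i:W_i>g_2\}$. Put
$$
O=(0,k_1/B)\cup(1-k_2/B,1).
$$
We claim that for each $p\in O$ there are a point $t$ and independent replicates with $B^{-1}\sum_i\mathbb P(W_i\le t)=p$ such that $t\notin[g_1,g_2]$ surely.

Let $1\le j\le k_1$. The set of $w\in(0,1)^B$ with distinct coordinates and $w_{(j)}<g_1(w)$ has positive measure. So does its intersection with $\{w_i=w_{(j)}\}$, for some $i$. By Fubini's theorem, this intersection contains two points $w,w'$ that differ only in coordinate $i$, with $w_i<w_i'$.

Take $t=w_i$. Then $t<g_1(w)$ and $t<w_i'<g_1(w')$. Exactly $j-1$ of the other coordinates are at most $t$. Hold those other coordinates fixed, and let $W_i$ equal $w_i$ with probability $Bp-j+1$ and $w_i'$ otherwise. This proves the claim for $p\in[(j-1)/B,j/B]$.

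For $1\le j\le k_2$, argue in the same way with the $j$th largest coordinate. This gives $w,w'$ with $g_2(w)<w_i<w_i'$ and $g_2(w')<w_i'$. Any $t$ strictly between $\max\{w_i,g_2(w')\}$ and $w_i'$ then works for $p\in[1-j/B,\,1-(j-1)/B]$. The claim is proved, with finitely many choices of $(t,w,w')$.

Now let $Z\sim U(0,1)$. If $Z\in O$, use the configuration from the claim with $p=Z$, and put $\psi(Z)=t$. Otherwise put $\psi(Z)=Z$ and use IID uniform replicates. Then $\overline F(Z)=Z$, so validity gives $|O|+\int_{O^c}r_B\le\alpha$. Hence
$$
k_1+k_2\le\alpha B,\qquad\beta_B\ge\int_O(1-r_B).
$$
By the definition of $k_1$ and $k_2$, almost surely $g_1\le W_{(k_1+1)}$ and $g_2\ge W_{(B-k_2)}$. Thus
$$
1-r_B(v)\ge\mathbb P(k_1<S_v<B-k_2).\tag{E.11}
$$

It suffices to consider subsequences along which $\mathcal E_F\to0$ and $k_j/B\to c_j$. By (E.11), $r_B\to0$ on $(c_1,1-c_2)$, an interval of length at least $1-\alpha$. By (E.1), this interval lies in $[u_1,u_2]$. So $c_1=u_1$ and $c_2=1-u_2$. The central limit theorem and Fatou's lemma, applied to (E.11), yield
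$$
\liminf_B\sqrt B\,\beta_B\ge\sum_{u\in\mathcal U}\sigma_u\int_0^\infty\Phi(-x)\,dx=\sum_{u\in\mathcal U}\frac{\sigma_u}{\sqrt{2\pi}}.
$$
Since $\mathcal E_F\ge\lambda\beta_B$, the lower bound follows.

**Upper bound.** We follow the proof of Theorem 3 of PK. Let $S$ be the count from Section S.1, and let $U_{(k)}$ be the $k$th of $B$ uniform order statistics. By (F3), every model in $\mathcal M_B(\infty)$ satisfies
$$
\mathbb P(S<k)\le\frac kB+\int_{k/B}^1\mathbb P(S_v<k)\,dv=\frac k{B+1}+\mathbb E\big(k/B-U_{(k)}\big)_+.
$$
If $k/B\to u\in(0,1)$, then $\sqrt B(U_{(k)}-k/B)$ is asymptotically $N(0,\sigma_u^2)$ and bounded in $L^2$. The last term is then $(1+o(1))\sigma_u/\sqrt{2\pi B}$. The same bound holds for $B-S$.

So, for large $B$, moving the rank $(B+1)u$ outward by $(1+\varepsilon)\sigma_u\sqrt{B/(2\pi)}$ at each $u\in\mathcal U$ and rounding gives an $\infty$-valid interval. By (E.7), its excess size is $(1+\varepsilon)\lambda\sum_u\sigma_u/\sqrt{2\pi B}+O(1/B)$. Let $\varepsilon\to0$. ∎

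## S.5 Proof of Theorem 4

Write $u=1-\alpha$ and $w=w_u$, and fix a small $\varepsilon>0$. We prove the bound with $(1-\varepsilon)^3(1-3\varepsilon)$ in place of $1-\varepsilon$, which suffices.

**The family.** Let $h$ be obtained by smoothing the corner of the tent function $\min\{v/u,(1-v)/(1-u)\}$, so that
$$
0\le h\le1,\qquad h(0)=h(1)=0,\qquad h(u)\ge1-\varepsilon,\qquad-\frac1{1-u}\le h'\le\frac1u.
$$
For $q\in[-u,1-u]$, $G_q$ is a distribution with density $1+qh'$. For small $q$, let $v_q$ solve $v_q+qh(v_q)=u$. This function of $q$ is smooth and decreasing, with derivative $\dot v_0=-h(u)$. Put
$$
\lambda_q=\frac{\ell(v_q)}{1+qh'(v_q)},\qquad\gamma_q(v)=\lambda_q\,(1+qh'(v)).
$$
Use the perturbations $\delta_i,\delta_i'$ of Section S.2, with averages $Y,Y'$. If $q_0$ is small enough, the following hold for all $q\in Q=[-q_0,q_0]$.

* (a) $\gamma_q\ge(1-\varepsilon)\lambda$, and $q+\delta_i\in[-u,1-u]$.
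* (b) $1-3\varepsilon\le\dot v_q^2\le1+\varepsilon$.
* (c) $\ell(v)-\gamma_q(v)$ has the sign of $v-v_q$. On a fixed neighbourhood of $u$, which contains all the $v_q$ in its interior, $|\ell(v)-\gamma_q(v)|\ge(1-\varepsilon^2)\ell'(u)|v-v_q|$.

For (c), note that $\gamma_q\to\lambda$ in $C^1$ as $q\to0$, and that $\ell(v_q)=\gamma_q(v_q)$. Near $u$, use the continuity of $\ell'$. Away from $u$, monotonicity keeps $|\ell-\lambda|$ bounded below.

**The weight.** Let
$$
\chi(x)=\tfrac12+\tfrac34x-\tfrac14x^3\ \text{ on }[-1,1],\qquad\chi(x)=\chi(2-x)\ \text{ on }[1,3],
$$
and let $\chi=0$ elsewhere. Then $0\le\chi\le1$, the function $\chi$ is continuously differentiable, and $\chi''$ has bounded variation. The function $-\frac23\chi''(x)$ equals $x$ on $(-1,1)$ and $2-x$ on $(1,3)$.

Choose a smooth $\omega:\mathbb R\to[0,1]$, supported in the interior of $Q$, with $\int\omega\ge(1-\varepsilon)|Q|$. Reduce the constant $\eta$ of Section S.2 so that the $\eta$-neighbourhood of this support lies in $Q$. Define
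$$
\pi(q,v)=(1-\varepsilon)\lambda\,\omega(q)\,\chi\Big(\frac{v-v_q}w\Big),\qquad\pi_0(q,v)=\gamma_q(v)-\mathbb E\,\pi(q-Y',v).
$$
By (a), $\pi_0\ge0$. The sum $\pi_0+\pi$ has total mass $M=\int_Q\lambda_q\,dq$ on $Q\times(0,1)$.

**The models.** Draw $(q,V)$ from the mixture with components $\pi_0/M$ and $\pi/M$. In the first component put $q_i=q$ for all $i$, and in the second put $q_i=q+\delta_i'$. Let $Z=(V,q_1,\ldots,q_B)$ and $\psi(Z)=V$. Given $Z$, draw $W_i\sim G_{q_i}$ independently.

Let $\bar q$ be the average of the $q_i$. By construction, $(\bar q,V)$ has density $\gamma_{\bar q}(v)/M$. So, given $\bar q$, the target has law $G_{\bar q}$. This is also the pooled law of the replicates, because $G_q$ is affine in $q$. By (E.6),
$$
H(Z)=h(V)^2\sum_i(q_i-\bar q)^2\le K.
$$
Conditioning on $\bar q$ thus gives, almost surely, an exactly consistent model in $\mathcal M_B(K)$. The overall miscoverage is at most $\alpha$.

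Let $r(q,v)=\mathbb P_{G_q}(v\notin C_B)$ and $r_*(q,v)=\mathbf 1\{v>v_q\}$. Note that $\iint r_*\gamma_q=\alpha M$, where double integrals are over $Q\times(0,1)$. As in Section S.2, the replicates given $(q,V)$ are IID from $G_q$, up to $O(e^{-cB})$ in total variation. Therefore
$$
\iint r\,(\gamma_q+\zeta)\le\iint r_*\gamma_q+O(e^{-cB}),\qquad\zeta(q,v):=\pi(q,v)-\mathbb E\,\pi(q-Y,v).\tag{E.12}
$$

**Expansion.** By (E.5), $\mathbb EY^2=O(w^3)$ and $\mathbb E|Y|^3=O(w^{9/2})$. For each $v$, the function $q\mapsto\partial_q^2\pi(q,v)$ has total variation $O(w^{-2})$. Taylor's formula in $L^1$ gives
$$
\big\|\zeta+\tfrac12\mathbb EY^2\,\partial_q^2\pi\big\|_1=O(w^{5/2}).
$$
The terms of $\partial_q^2\pi$ that do not contain $\chi''$ have $L^1$ norm $O(1)$. Hence $\|\zeta-\zeta_0\|_1=o(w^2)$, where
$$
\zeta_0(q,v)=-\frac23\,c(q)\,\ell'(u)\,w\,\chi''\Big(\frac{v-v_q}w\Big),\qquad c(q)=(1-\varepsilon)^2\omega(q)\,\dot v_q^2.
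$$
By (b), $0\le c(q)\le1-\varepsilon^2$. By (c) and the formula for $\chi''$, for large $B$ the function $\ell-\gamma_q-\zeta_0$ is nonnegative for $v>v_q$ and nonpositive for $v<v_q$. So $(r_*-r)(\ell-\gamma_q-\zeta_0)\ge0$. Together with (E.12), this gives
$$
\int_Q\mathcal E_{G_q}(C_B)\,dq\ge\iint(r_*-r)\,\ell\ge\iint(r_*-r)(\gamma_q+\zeta_0)\ge\iint r_*\zeta_0-o(w^2).
$$
Finally, $-\frac23\int_0^\infty\chi''=\frac12$, so
$$
\iint r_*\zeta_0=\frac{\ell'(u)w^2}2\int_Qc(q)\,dq\ge(1-\varepsilon)^3(1-3\varepsilon)\,|Q|\,R_B.
$$
The supremum over $Q$ is at least the average, and the theorem follows. ∎

## S.6 Proofs of Corollaries 1 and 2

For Corollary 1, take $Z=D_m$ and $\psi(Z)=S_m(\theta_0)$. The laws $P_i^*$ average to $P^*$, so $\overline F(Z)=F_0(D_m)$. The centre is admissible because $(n+1)/2\le a<(B+1)/2$. It satisfies $(1+1/(2n))\,2a/(B+1)=\alpha$, and (3) gives the claim.

For Corollary 2, let $\Lambda$ be the law of the statistic under the alternative. Assumption A holds with $u_1=0$ and $u_2=1-\alpha$. The type II error of the test is $\mathbb E_F\Lambda(C)$, so its power loss is $\mathcal E_F(C)$. Apply (4) and Theorem 3. ∎
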